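# Dynamic online convex optimization with long-term constraints: keeping unconstrained regret bounds at near-optimal violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization (OCO) with adversarial long-term constraints, for convex 1-Lipschitz functions on a convex set of diameter at most one in $\mathbb R^d$. The benchmarks are the sequences that satisfy every round's constraints and have path length at most a given $P$. At least one is assumed to exist. Virtual-queue methods balance regret against violation, and we show that the two can be optimized separately.

Take any deterministic unconstrained learner with a polynomially bounded regret guarantee that survives the insertion of linear losses of total squared norm at most one. We convert it into a constrained algorithm with the same regret bound plus $1/2$ and cumulative violation $\tilde O(\min\{\sqrt d(1+P),\sqrt{T(1+P)}\})$. Up to logarithms, this violation is unavoidable even when all losses vanish. In fixed dimension the violation is $O((1+P)\log^2T)$. This order is exact when $2\le P\le T^{1-c}$ and the regret must be at most $T^{1-c}$, for a constant $c>0$.

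For exp-concave losses in fixed dimension, we obtain this violation together with the optimal dynamic regret $\tilde O(1+T^{1/3}P^{2/3})$. Under the Slater condition with a known constant margin, the same regret rate is attained without knowing $P$ and with bounded signed violation on every interval. The results concern attainable rates, and the algorithms are computationally expensive.

**Keywords:** Constrained online convex optimization; Dynamic regret; Virtual queues; Exp-concave losses; Slater condition

## 1. Introduction

In OCO, a learner picks $a_t$ from a convex set $\mathcal A\subset\mathbb R^d$ and then pays a convex loss $l_t(a_t)$. When the environment drifts, the learner is compared with a moving sequence, and the attainable regret depends on that sequence's path length $P$. Without constraints, the rate is $\sqrt{T(1+P)}$ for convex losses and about $T^{1/3}P^{2/3}$ for exp-concave losses.

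Resource allocation adds constraints that are also revealed after the decision. The learner cannot always satisfy them, so it tries to keep their accumulated violation small. Ding et al. [1] record the violation in virtual queues and take a gradient step on a weighted sum of loss and constraints. Their bounds contain a parameter that exchanges regret for violation. They also show that the Slater condition improves the violation, and they name the trade-off between the two objectives as a topic for further research.

This leads to a basic question: how much of the regret guarantee of an unconstrained learner must be given up to make the violation nearly as small as possible? For a broad class of learners, we show that an additive constant is enough.

Our method keeps two points. The unconstrained learner moves one of them, and a *tracker* that sees the constraints moves the other. Before each round, equal and opposite small forces pull the points together. A virtual queue decides how strongly the tracker resists.

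### 1.1. Motivating examples

*Classification under changing resource limits.* The experiments in [1] use the logistic loss, which is exp-concave on a bounded set. General convex regret bounds ignore this curvature. Our result retains the faster rate under arbitrary convex constraints.

*Networks with local constraints.* An allocation may have many coordinates while each link constraint involves only a few. We bound the violation of each constraint through its own dimension and its own drift.

*Services with a safe operating mode.* An operator may know that some configuration always leaves spare capacity without knowing which one. This is the Slater condition. It lets the operator repay violations as they occur.

### 1.2. Contributions

All results assume convex Lipschitz functions, a bounded decision set, a known bound $T$ on the horizon, and benchmarks that are feasible in every round.

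1. **Separation of regret and violation.** Given a budget $P$ that admits a feasible benchmark, every learner satisfying Definition 1 keeps its regret bound up to an additive $1/2$. If that bound is polynomial, the violation is $\tilde O(\min\{\sqrt d(1+P),\sqrt{T(1+P)}\})$. Neither the Slater condition nor a common feasible point is needed (Theorem 2).
2. **Fast dynamic rates under adversarial constraints.** For exp-concave losses, the regret is $\tilde O(d(1+P)+d^{1/3}T^{1/3}P^{2/3})$ and the violation is $\tilde O(\sqrt d(1+P))$ (Corollary 3). If the per-round minimizers are observed, no budget is needed and the violation scales with their path length (Corollary 4).
3. **The exact order of the violation.** In fixed dimension, for $2\le P\le T^{1-c}$, regret at most $T^{1-c}$ forces violation $\Omega(P\log^2T)$. This matches our upper bound (Theorem 3).
4. **The effect of the Slater condition.** With a known margin $\lambda$, the long-term constraints hold exactly at every time $t\ge\lambda^{-2}$. The extra regret is $\tilde O(\sqrt d(1+P)/\lambda+\lambda^{-2})$, simultaneously for all $P$ (Theorem 1).

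Section 2 reviews earlier work. Section 3 gives the model and the algorithms, and Section 4 analyzes them. Section 5 proves lower bounds, and Section 6 concludes.

## 2. Related work

Path-length bounds go back to Zinkevich [2], and OCO with long-term constraints to Mahdavi et al. [3]. Mannor et al. [4] showed that sublinear regret and violation are generally incompatible if the benchmark is feasible only on average. We therefore use benchmarks that are feasible in every round. The algorithm in [1] is the virtual-queue method of Neely and Yu [5], analyzed against a moving benchmark.

For static benchmarks, Sinha and Vaze [6] obtained regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$ with an exponential Lyapunov function. Geometric arguments improve the violation in the plane [9] and in fixed dimension [10]. Nested convex-body chasing makes the dependence on dimension polynomial [11]. These geometric arguments intersect all past feasible sets, which would exclude a moving benchmark.

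The closest results for moving benchmarks are those of Lekeufack and Jordan [7] and Supantha and Sinha [8]. Their regret and violation both grow as the square root of the horizon times a path length. Table 1 compares the bounds.

**Table 1.** Orders of regret and violation for fixed $d$, curvature and Slater margin. Here $\mathcal D^*$ is the path length of the per-round constrained minimizers.

| Ref. | Losses | Benchmark | Slater | Regret | Violation |
|---|---|---|---|---|---|
| [1] | convex | dynamic | no | $\max\{T^\delta\mathcal D^*,T^{1-\delta}\}$ | $T^{1-\delta/2}$, signed |
| [1] | convex | dynamic | yes | same | $\max\{T^\delta,T^{1-\delta}\}$, signed |
| [6] | convex | static | no | $\sqrt T$ | $\sqrt T\log T$ |
| [10] | strongly convex | static | no | $\log T$ | $\log T$ |
| [8] | convex | dynamic | no | $\sqrt{T(1+P)}$ | $\sqrt{T(1+\mathcal D^*)}$ |
| Cor. 2 | convex | dynamic, $P$ given | no | $\sqrt{T(1+P)}$ | $(1+P)\log^2T$ |
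| Cor. 3 | exp-concave | dynamic, $P$ given | no | $\tilde O(1+T^{1/3}P^{2/3})$ | $(1+P)\log^2T$ |
| Cor. 3 | exp-concave | dynamic | yes | same | $1$, signed |
| Cor. 4 | exp-concave | dynamic, minimizers observed | no | same | $(1+\mathcal D^*)\log^2T$ |

Without long-term constraints, exp-concave losses admit logarithmic static regret [12]. Baby and Wang [13] established that their minimax dynamic regret is $T^{1/3}P^{2/3}$ up to logarithms, for fixed $d$ and $1\le P\le T$. Li et al. [14] obtained the dimension factor $d^{1/3}$ with a proper learner. We claim no novelty for these unconstrained rates.

Several of our ingredients are borrowed:

- The Gaussian tracker is a variant of Sellke's functional Steiner point of the work function [15]; see also [16, 17]. The factor $\sqrt{d\log T}$ comes from the same concentration phenomenon as in [15, 17].
- The doubling weight plays the role of the exponential Lyapunov function of [6].
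- Polyak steps were used for fixed constraints in [21].
- Lemma 3 combines the Prod update [20], the projection surrogate of [18], and standard unbiased rounding.

Black-box reductions are known for a fixed, known feasible set [18] and for combining guarantees on one loss sequence [19]. Our new step couples an arbitrary base learner to a tracker, through opposite multipliers as in dual decomposition. The losses and the unknown constraints are then handled by different algorithms.

## 3. Problem statement and new algorithm

### 3.1. OCO problem with long-term constraints

The game lasts $n\le T$ rounds, where only the bound $T\ge4$ is known. In round $t$ the learner plays $a_t\in\mathcal A$. The environment then chooses a loss $l_t$ and constraints $h_{t,1},\dots,h_{t,m}$. Put $h_t=\max_kh_{t,k}$. The learner observes $h_t(a_t)$, a subgradient $h_t'(a_t)$, and the loss feedback that its base learner needs. In our examples, that feedback is one subgradient at $a_t$.

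A sequence $u=(u_t)$ in $\mathcal A$ is *feasible* if $h_t(u_t)\le0$ for every $t$. Its path length is $\mathcal D(u)=\sum_{t\ge2}\|u_t-u_{t-1}\|$. Let $\mathcal U(P)$ be the set of feasible sequences with $\mathcal D(u)\le P$. Define

$$Reg(u)=\sum_t\big(l_t(a_t)-l_t(u_t)\big),\qquad Vio^+=\sum_t[h_t(a_t)]_+ .$$

The quantity $Vio^+$ allows no cancellation between rounds. It bounds each signed violation $\sum_th_{t,k}(a_t)$ considered in [1].

### 3.2. Coupled algorithms based on virtual queues

**Assumption 1.** The set $\mathcal A$ is compact and convex, contains the origin, and has diameter at most 1. All $l_t$ and $h_{t,k}$ are convex on $\mathcal A$. They have subgradients of norm at most 1 at every point, and these are the subgradients observed.

Other diameters and Lipschitz constants are handled by rescaling. Assumption 1 is in force throughout. It gives $|l_t(a)-l_t(b)|\le1$ on $\mathcal A$. We write $\Pi$ for the Euclidean projection onto $\mathcal A$.

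**Assumption 2** (Slater condition). There are a known $\lambda\in(0,1]$ and a possibly unknown $\bar a\in\mathcal A$ with $h_t(\bar a)\le-\lambda$ for all $t$.

**Definition 1** (Base learner). A base learner is a deterministic algorithm that holds a point $x\in\mathcal A$ and updates it after two kinds of steps. In a *round* it receives a loss $l_t$ from a specified class. In a *nudge* it receives a linear loss $\langle\xi,\cdot\rangle$.

Let $x_j$ be its point just before nudge $j$, let $t(j)$ be the next round, and let $a_t$ be its point just before round $t$. The learner has *guarantee* $B$ if

$$\sum_{t=1}^n\big(l_t(a_t)-l_t(u_t)\big)+\sum_j\langle\xi_j,x_j-u_{t(j)}\rangle\le B(n,\mathcal D(u))\tag{1}$$

for every sequence $u$ in $\mathcal A$ and every run that ends with round $n\le T$ and has $\sum_j\|\xi_j\|^2\le1$. The function $B\ge0$ is nondecreasing in both arguments.

For example, the usual analysis of projected gradient descent with step $\eta$ [2] gives

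$$B(n,p)=\frac{1+2p}{2\eta}+\frac{\eta(n+1)}2 .\tag{2}$$

A *tracker* holds a point $y\in\mathcal A$. In each round it receives finitely many *pushes* $\zeta\in\mathbb R^d$, followed by one *cut*. A cut is an affine function $c$ with gradient $\nu$, where $\|\nu\|\le1$, that is nonpositive somewhere on $\mathcal A$. Its *depth* is $v=[c(y)]_+$, so $v\le1$. Each tracker assigns a *charge* $\chi(v)$ to a cut. Put

$$\beta=2\sqrt{\ln T},\qquad \sigma=\frac1{\sqrt d+\beta},\qquad K=\frac\beta\sigma=2\sqrt{d\ln T}+4\ln T .$$

**Projection tracker.** Start at $y=0$. A push sets $y\leftarrow\Pi(y+\zeta)$, and a cut sets $y\leftarrow\Pi(y-v\nu)$. The charge is $\chi(v)=v^2/2$.

**Gaussian tracker.** Maintain a continuous function $w:\mathcal A\to\mathbb R$, initially zero. Define

$$F(\theta)=\max_{z\in\mathcal A}\{\langle\theta,z\rangle-w(z)\},\qquad y=\mathbb E\,\nabla F(\theta),\quad\theta\sim N(0,\sigma^2I).$$

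The function $F$ is convex and Lipschitz. Almost everywhere its gradient is the maximizer, so $y\in\mathcal A$. A push sets $w\leftarrow w-\langle\zeta,\cdot\rangle$. A cut sets

$$w(z)\leftarrow\min\{w(z')+\|z-z'\|:\ z'\in\mathcal A,\ c(z')\le0\}.$$

The charge is $\chi(v)=v/K$.

The following routine has a weight $\kappa$ and two further parameters $M$ and $N$. Put $\varepsilon=TM/N$.

> **Algorithm 1: One coupled round**
>
> 1. While $\|x-y\|>1/T$ and fewer than $N$ nudges have been made in the whole run: set $\xi=\varepsilon(x-y)/\|x-y\|$, nudge the base learner with $\xi$, and push the tracker with $\xi/\kappa$.
> 2. Play $a_t=x$ and pass the loss feedback to the base learner.
> 3. Set $c_t(z)=h_t(a_t)+\langle h_t'(a_t),z-a_t\rangle$ and $v_t=[c_t(y)]_+$. Give the cut $c_t$ to the tracker.

Step 1 is an internal computation in which no action is played. Convexity gives $c_t\le h_t$, so every feasible $u$ satisfies $c_t(u_t)\le0$.

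> **Algorithm 2: With the Slater condition**
>
> Use the Gaussian tracker with $\kappa=2K/\lambda$, $M=T+B(T,0)+3\kappa$ and $N=\lceil(TM)^2\rceil$. Set $Z(1)=1+\frac1{4\lambda}$ and $s=0$. In round $t$:
>
> - If $Z(t)<\lambda$, run a coupled round and set $Z(t+1)=Z(t)+[h_t(a_t)]_+$.
> - Otherwise run a *repair round*, which the base learner and tracker skip. Play $s$ and put $b_t=[h_t(s)+\lambda]_+$. Set $s\leftarrow\Pi(s-b_th_t'(s))$ and $Z(t+1)=Z(t)-\lambda+b_t$.

> **Algorithm 3: Without the Slater condition**
>
> Given $P\ge0$, put $H=P+3$, $\kappa_0=1/(2H)$, $M=T+B(T,P)+1$ and $N=\lceil K(TM/\kappa_0)^2\rceil$. Use either tracker. Set $\kappa=\kappa_0$ and $Q=0$. In round $t$:
>
> - Run a coupled round and set $Q\leftarrow Q+\chi(v_t)$.
> - If $Q\ge3H$, set $Q=0$, double $\kappa$, and restart the tracker. The base learner is not restarted.

## 4. Analysis of the algorithms

We begin with a drift bound for the trackers. The pushes enter it through a signed linear term, which will later cancel against the nudges.

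**Lemma 1** (Tracker drift). *Run either tracker from its initial state for at most $T$ rounds. Let $y_j$ be its point just before push $j$, and let $t(j)$ be the round of that push. Every sequence $u$ in $\mathcal A$ with $c_t(u_t)\le0$ for all $t$ satisfies*

$$\sum_j\langle\zeta_j,u_{t(j)}-y_j\rangle+\sum_t\chi(v_t)\le\mathcal D(u)+2+K\sum_j\|\zeta_j\|^2 .$$

**Proof.** Extend $u$ by repeating its last point. It suffices to find a potential $\Psi\ge0$, depending on the tracker's state and the current $u_t$, with three properties.

(i) Initially $\Psi\le1$.

(ii) A push changes $\Psi$ by at most $-\langle\zeta,u_t-y\rangle+K\|\zeta\|^2$.

(iii) A cut, followed by the move from $u_t$ to $u_{t+1}$, changes $\Psi$ by at most $-\chi(v_t)+\|u_{t+1}-u_t\|+1/T$.

*Projection tracker.* Take $\Psi=\frac12\|y-u_t\|^2$. Property (i) is immediate, and (ii) holds because $\Pi$ is nonexpansive. If $v>0$, then $\langle\nu,y-u_t\rangle\ge v$, so the cut changes $\Psi$ by at most $-v^2+v^2/2$. Since the diameter is at most 1, moving $u_t$ costs at most $\|u_{t+1}-u_t\|$. This gives (iii).

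*Gaussian tracker.* Take $\Psi=\mathbb EF(\theta)+w(u_t)$. It is nonnegative because $F(\theta)\ge\langle\theta,u_t\rangle-w(u_t)$. Initially $\Psi\le\mathbb E\|\theta\|\le\sigma\sqrt d\le1$, which is (i).

A push replaces $F(\theta)$ by $F(\theta+\zeta)$, and convexity gives

$$F(\theta+\zeta)-F(\theta)\le\langle\zeta,\nabla F(\theta+\zeta)\rangle .$$

The function $\langle\zeta,\nabla F\rangle$ takes values in an interval of length at most $\|\zeta\|$. By Pinsker's inequality, the laws of $\theta+\zeta$ and $\theta$ are within $\|\zeta\|/(2\sigma)$ in total variation. Hence $\mathbb EF$ grows by at most $\langle\zeta,y\rangle+\|\zeta\|^2/(2\sigma)$. The term $w(u_t)$ changes by $-\langle\zeta,u_t\rangle$. This proves (ii).

For a cut $c$, define $F_c$ in the same way as $F$, with the maximum restricted to $\mathcal A\cap\{c\le0\}$. Put $\Delta=F-F_c\ge0$. Almost everywhere $\nabla\Delta$ is a difference of two points of $\mathcal A$, so $\Delta$ is 1-Lipschitz. We claim that

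$$v\le K\,\mathbb E\Delta(\theta)+1/T .\tag{3}$$

We may assume $v>0$, so that $\nu\ne0$. Since $c$ is affine and $c(\nabla F_c)\le0$ almost everywhere,

$$\mathbb E\langle\nu,\nabla\Delta\rangle=c(y)-\mathbb E\,c(\nabla F_c)\ge v .$$

The same lower bound holds for the unit vector $\hat\nu=\nu/\|\nu\|$.

Condition on the component $\theta_\perp$ of $\theta$ orthogonal to $\hat\nu$, and put $f(\tau)=\Delta(\theta_\perp+\tau\hat\nu)$. Let $\varphi$ be the $N(0,\sigma^2)$ density and let $\psi=[\varphi-\varphi(\beta\sigma)]_+$. Then $\psi$ vanishes outside $[-\beta\sigma,\beta\sigma]$, and

$$|\psi'|\le K\varphi,\qquad\int(\varphi-\psi)\le(\beta+1)e^{-\beta^2/2}\le1/T .$$

Using $f\ge0$, $|f'|\le1$ and integration by parts,

$$\int f'\varphi=-\int f\psi'+\int f'(\varphi-\psi)\le K\int f\varphi+1/T .$$

Averaging over $\theta_\perp$ proves (3).

After the cut, the new functions satisfy

$$F_{\rm new}(\theta)\le F_c(\theta)+[\|\theta\|-1]_+,\qquad w_{\rm new}(u_{t+1})\le w(u_t)+\|u_{t+1}-u_t\| .$$

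The Gaussian tail bound $\Pr\{\|\theta\|\ge\sigma(\sqrt d+r)\}\le e^{-r^2/2}$ gives

$$\mathbb E[\|\theta\|-1]_+\le\sigma\int_\beta^\infty e^{-r^2/2}\,dr\le T^{-2}.$$

By (3), $\Psi$ changes by at most $-v/K+1/(KT)+T^{-2}+\|u_{t+1}-u_t\|$. Since $K\ge5$ and $T\ge4$, this proves (iii). □

An *epoch* is a maximal sequence of coupled rounds without a restart of the tracker. Let $\kappa_i$ be the weight in epoch $i$, and let $Q_i$ be the sum of $\chi(v_t)$ over that epoch. Put

$$G=\varepsilon\sum_j\|x_j-y_j\|,$$

where the sum is over all nudges.

**Lemma 2** (Coupling). *In Algorithms 2 and 3, every feasible $u$ satisfies*

$$\sum_{t\ \mathrm{coupled}}\big(l_t(a_t)-l_t(u_t)\big)+G\le B(n,\mathcal D(u))+\sum_i\kappa_i\big(\mathcal D(u)+3-Q_i\big).\tag{4}$$

*Moreover, if $G\le M$, then*

$$\sum_{t\ \mathrm{coupled}}[h_t(a_t)]_+\le1+\sum_{t\ \mathrm{coupled}}v_t .\tag{5}$$

**Proof.** The parameter choices give, for every epoch $i$,

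$$\sum_j\|\xi_j\|^2\le N\varepsilon^2=(TM)^2/N\le\min\{1,\kappa_i^2/K\}.$$

Thus (1) applies, and the last term in Lemma 1 is at most 1 in each epoch. Restricting $u$ to a subsequence cannot increase its path length.

Multiply Lemma 1 for epoch $i$ by $\kappa_i$, sum over the epochs, and add (1). The two terms belonging to nudge $j$ combine to

$$\langle\xi_j,x_j-u_{t(j)}\rangle+\langle\xi_j,u_{t(j)}-y_j\rangle=\varepsilon\|x_j-y_j\| .$$

This proves (4).

If all $N$ nudges were used, then $G>\varepsilon N/T=M$. So when $G\le M$, Step 1 always ends with $\|x-y\|\le1/T$. Then $h_t(a_t)=c_t(a_t)\le v_t+1/T$, which gives (5). □

### 4.1. Performance with the Slater condition

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 2 with a base learner of guarantee $B$. Every feasible $u$ satisfies*

$$Reg(u)\le B(n,\mathcal D(u))+\frac{2K(\mathcal D(u)+4)}\lambda+\frac2{\lambda^2}.$$

*For every constraint $k$, every interval $I$ of rounds, and every round $t\ge\lambda^{-2}$,*

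$$\sum_{\tau\in I}h_{\tau,k}(a_\tau)\le1+\frac1{2\lambda},\qquad\sum_{\tau=1}^th_{\tau,k}(a_\tau)\le0 .$$

**Proof.** By construction, $Z(t)\ge0$ and $h_t(a_t)\le Z(t+1)-Z(t)$.

In a repair round with $b_t>0$, convexity gives $\langle h_t'(s),s-\bar a\rangle\ge b_t$. The update therefore decreases $\|s-\bar a\|^2$ by at least $b_t^2$, and so $\sum b_t^2\le1$. By the Cauchy–Schwarz inequality, any $r$ repair rounds change $Z$ in total by at most

$$\sqrt r-\lambda r\le\min\Big\{\frac1{4\lambda},\ \frac1{2\lambda}-\frac{\lambda r}2\Big\}.\tag{6}$$

Since $h_t\le1-\lambda$ on $\mathcal A$, a coupled round leaves $Z\le1$. It follows that $Z\le1+\frac1{2\lambda}$ at all times, and that $Z\le Z(1)$ once a coupled round has occurred. The first fact gives the interval bound.

The second fact gives the prefix bound if one of the first $t$ rounds was coupled. Otherwise, (6) gives $Z(t+1)-Z(1)\le\sqrt t-\lambda t\le0$.

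For the regret, note that there is a single epoch. Call its total charge $Q_0$. Applying (4) to the constant sequence $\bar a$ gives $G\le T+B(T,0)+3\kappa=M$. By (5), the coupled rounds add at most $1+KQ_0$ to $Z$. Since $Z\ge0$, inequality (6) bounds the total number $r$ of repair rounds:

$$r\le\frac2\lambda\Big(Z(1)+1+KQ_0+\frac1{2\lambda}\Big)=\kappa Q_0+\frac4\lambda+\frac3{2\lambda^2}.$$

Each repair round contributes at most 1 to the regret. Adding this bound to (4) cancels $\kappa Q_0$, and $2K\ge4$ gives the stated inequality. □

### 4.2. Performance without the Slater condition

The next theorem is our main result.

**Theorem 2** (Separation of regret and violation). *Under Assumption 1, suppose that $\mathcal U(P)\ne\emptyset$. Run Algorithm 3 with a base learner of guarantee $B$, and put*

$$\Gamma=(3P+10)\log_2\big(4(T+B(T,P)+1)\big).$$

*Then every $u\in\mathcal U(P)$ satisfies*

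$$Reg(u)\le B(n,\mathcal D(u))+\tfrac12 .$$

*The violation satisfies*

$$Vio^+\le\begin{cases}1+\big(2\sqrt{d\ln T}+4\ln T\big)\,\Gamma&\text{with the Gaussian tracker},\\[2pt]1+\sqrt{2T\,\Gamma}&\text{with the projection tracker}.\end{cases}$$

**Proof.** Suppose that the weight is doubled $J$ times. The epochs are $0,\dots,J$, with the last possibly empty. We have $\kappa_i=2^i\kappa_0$, and $Q_i\ge3H$ for $i<J$. For $u\in\mathcal U(P)$,

$$\sum_i\kappa_i\big(\mathcal D(u)+3-Q_i\big)\le H\kappa_0\Big(2^J-2\sum_{i<J}2^i\Big)=1-2^{J-1}.$$

Thus (4) becomes

$$Reg(u)+G+2^{J-1}\le B(n,\mathcal D(u))+1 .\tag{7}$$

This proves the regret bound.

Now fix any $u\in\mathcal U(P)$. Since $Reg(u)\ge-T$, inequality (7) gives $G\le M$ and $2^{J-1}\le M$. There are therefore at most $\log_2(4M)$ epochs. Each has $Q_i\le3H+1=3P+10$, so

$$\sum_t\chi(v_t)\le\Gamma .$$

For the Gaussian tracker this says $\sum_tv_t\le K\Gamma$. For the projection tracker, the Cauchy–Schwarz inequality gives $\sum_tv_t\le\sqrt{2T\Gamma}$. Inequality (5) completes the proof. □

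**Remark 1.** For the regret bound, $B$ is used only to bound the left side of (1) on the actual run. Any sharper, data-dependent bound on that quantity also passes to $Reg(u)$, with the same additive $1/2$.

The argument also separates the constraints from one another.

**Corollary 1** (Local constraints). *Suppose that $h_{t,k}(a)=\tilde h_{t,k}(E_ka)$, where $E_k$ is a known orthogonal projection of rank $d_k\ge1$. Suppose that each $\tilde h_{t,k}$ satisfies Assumption 1 on $E_k\mathcal A$, and that its value and subgradient are observed. Given $P_1,\dots,P_m$, assume that some feasible $u$ has $\mathcal D(E_ku)\le P_k$ for all $k$. Then one algorithm has regret at most $B(n,\mathcal D(u))+\frac12$ against every such $u$, and for every $k$,*

$$\sum_t[h_{t,k}(a_t)]_+\le1+K_k(3P_k+10)\log_2(4mM),$$

*where $K_k=2\sqrt{d_k\ln T}+4\ln T$ and $M=T+B(T,T)+1$.*

**Proof.** Give constraint $k$ its own Gaussian tracker $y^k$ on $E_k\mathcal A$. Give it a queue with $H_k=P_k+3$ and initial weight $1/(2mH_k)$. Take $N=\lceil\max_kK_k(2mH_kTM)^2\rceil$.

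In Step 1, whenever some $k$ has $\|E_kx-y^k\|>1/T$, use $\xi=\varepsilon(E_kx-y^k)/\|E_kx-y^k\|$ and push tracker $k$. Since $E_k\xi=\xi$,

$$\langle\xi,x-u_t\rangle+\langle\xi,E_ku_t-y^k\rangle=\varepsilon\|E_kx-y^k\| .$$

Define $G$ as the sum of these quantities. The proofs of Lemma 2 and Theorem 2 then give (7), with $2^{J-1}$ replaced by $\frac1m\sum_k2^{J_k-1}$. Hence $G\le M$ and $2^{J_k-1}\le mM$, and the conclusions follow as before. □

### 4.3. Performance for convex and exp-concave losses

**Corollary 2** (Convex losses). *If $0\le P\le T$ and $\mathcal U(P)\ne\emptyset$, Algorithm 3 attains regret at most $\sqrt{(1+2P)(T+1)}+\frac12$ on $\mathcal U(P)$, with*

$$Vio^+=O\Big(\min\big\{(1+P)K\log T,\ \sqrt{T(1+P)\log T}\big\}\Big).$$

**Proof.** Use (2) with $\eta=\sqrt{(1+2P)/(T+1)}$, and choose the tracker with the smaller bound. □

A loss $l$ is $\alpha$-exp-concave if $e^{-\alpha l}$ is concave. A dynamic regret bound stated in terms of the total number of steps is too weak for our purpose, because there are many nudges. We therefore verify Definition 1 directly. Put $\Lambda=\ln(3dT)$.

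**Lemma 3.** *For $\alpha$-exp-concave losses with $\alpha\in(0,1]$, there is a base learner that uses one subgradient per round and has guarantee*

$$B(n,p)=O\Big(\frac{d\Lambda}\alpha(1+p)+\Big(\frac{dn}\alpha\Big)^{1/3}(\Lambda p)^{2/3}\Big).$$

**Proof.** *The learner.* Put $\eta=\alpha/16$ and $\rho=1/(3dT)$. Consider the scales $\delta=2^{-i}/\sqrt d$ for $0\le i\le i_{\max}=\lceil\log_2T\rceil$. Let $\mathcal G_\delta$ be the set of points of $\delta\mathbb Z^d$ with norm at most 2, so that $|\mathcal G_\delta|\le(5/\delta)^d$.

An expert is a scale $\delta$ together with a sequence $\pi\in\mathcal G_\delta^T$. Its initial weight is

$$\frac{\rho^{\sum_{t\ge2}\|\pi_t-\pi_{t-1}\|_1/\delta}}{(i_{\max}+1)\,|\mathcal G_\delta|}.$$

The total initial weight is at most $\big(\frac{1+\rho}{1-\rho}\big)^{dT}\le e$.

When the next round is $t$, let $z$ be the weighted mean of the points $\pi_t$, and hold $x=\Pi(z)$. Let $g$ be the next gradient, which is either $l_t'(x)$ or a nudge. Put $\mu=(z-x)/\|z-x\|$, with $\mu=0$ if $z=x$, and put $\tilde g=g+\|g\|\mu$. Multiply each expert's weight by

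$$1+\eta\langle\tilde g,z-\pi_t\rangle .$$

These factors lie in $[\frac12,\frac32]$, and the update preserves the total weight.

*Comparison with an expert.* Put $\phi(r)=r-\eta r^2$. No weight ever exceeds $e$, and $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$. Every expert therefore satisfies

$$\sum_{\rm steps}\phi\big(\langle\tilde g,z-\pi_t\rangle\big)\le\frac1\eta\Big(O(d\Lambda)+\frac\Lambda\delta\sum_{t\ge2}\|\pi_t-\pi_{t-1}\|_1\Big).\tag{8}$$

*Comparison with $u$.* Fix the run and a sequence $u$ with $\mathcal D(u)=p$, extended by a constant after round $n$. Draw $\omega$ uniformly from $[0,1)^d$ and round each coordinate:

$$\pi_t=\delta\lfloor u_t/\delta+\omega\rfloor .$$

Then $\pi_t\in\mathcal G_\delta$ and $\mathbb E\pi_t=u_t$. The coordinates of $\pi_t$ are independent and have variance at most $\delta^2/4$. Because rounding is monotone,

$$\mathbb E\|\pi_t-\pi_{t-1}\|_1=\|u_t-u_{t-1}\|_1\le\sqrt d\,\|u_t-u_{t-1}\| .$$

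Also $\|\tilde g\|\le2\|g\|$ and $\sum\|g\|^2\le n+1$. Taking expectations in (8) yields

$$\sum_{\rm steps}\phi\big(\langle\tilde g,z-u_t\rangle\big)\le\frac{O(d\Lambda)}\eta+\frac{\sqrt d\,\Lambda p}{\eta\delta}+\eta\delta^2(n+1).\tag{9}$$

Put $r=\langle g,x-u_t\rangle$. The projection property gives $\langle\mu,x-u_t\rangle\ge0$, so

$$\langle\tilde g,z-u_t\rangle-r=\langle g,z-x\rangle+\|g\|\,\|z-x\|+\|g\|\langle\mu,x-u_t\rangle\ge0 .$$

We have $\langle\tilde g,z-u_t\rangle\le8$, and $\phi$ is increasing on $(-\infty,8]$. Hence the right side of (9) also bounds $\sum\phi(r)$.

In a round, concavity of $e^{-\alpha l_t}$ gives

$$l_t(x)-l_t(u_t)\le\alpha^{-1}\ln(1+\alpha r)\le r-\alpha r^2/4\le\phi(r).$$

In a nudge, $r\le\phi(r)+\eta\|\xi\|^2$. So the left side of (1) exceeds the right side of (9) by at most $\eta$.

*Choice of scale.* Let $\delta^*$ make the last two terms of (9) equal. If $\delta^*$ lies within the range of scales, a scale within a factor of two makes both terms $O((dn/\eta)^{1/3}(\Lambda p)^{2/3})$. If it is larger, $\delta=1/\sqrt d$ makes both at most $d\Lambda p/\eta$. If it is smaller, the smallest scale makes both at most 1. □

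In the next two corollaries, $\alpha$ is a known constant.

**Corollary 3** (Exp-concave losses). *Let the losses be $\alpha$-exp-concave.*

*(a) If $0\le P\le T$ and $\mathcal U(P)\ne\emptyset$, Algorithm 3 attains, for all $u\in\mathcal U(P)$,*

$$Reg(u)=O\big(d\Lambda(1+\mathcal D(u))+(dT)^{1/3}(\Lambda\mathcal D(u))^{2/3}\big),\qquad Vio^+=O\big((1+P)K\Lambda\big).$$

*(b) Under Assumption 2, Algorithm 2 attains this regret bound plus $O(K(1+\mathcal D(u))/\lambda+\lambda^{-2})$ for all feasible $u$. It also satisfies the violation bounds of Theorem 1.*

**Proof.** Insert Lemma 3 into Theorem 2, with the Gaussian tracker, and into Theorem 1. □

For fixed $d$ and $\lambda$, both regret bounds are $\tilde O(1+T^{1/3}\mathcal D(u)^{2/3})$, since $\mathcal D(u)\le T$. When $T\ge d^2\mathcal D(u)$, the bound in (a) matches the unconstrained rate of [14] up to logarithms, including its dependence on $d$.

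We now return to the benchmark of [1], namely the per-round minimizers $a_t^*\in\arg\min\{l_t(a):a\in\mathcal A,\ h_t(a)\le0\}$.

**Corollary 4** (Unknown drift). *Let the losses be $\alpha$-exp-concave. Suppose that every round has a feasible action and that $a_t^*$ is available after round $t$. An algorithm that knows no path length attains, for every feasible $u$,*

$$Reg(u)=O\big(d\Lambda(\log T+\mathcal D(u))+(dT)^{1/3}(\Lambda\mathcal D(u))^{2/3}\big),\qquad Vio^+=O\big((1+\mathcal D(a^*))K\Lambda\big).$$

**Proof.** In stage $i=0,1,\dots$, run a fresh copy of Algorithm 3 with $P_i=2^i+1$, the Gaussian tracker and the learner of Lemma 3. End the stage once the path length of $a^*$ within it reaches $2^i$. That path length is at most $P_i$, so Theorem 2 applies in every stage.

The last stage index $i$ satisfies $2^i\le1+\mathcal D(a^*)\le T$. Summing the violation bounds over the stages gives the second claim.

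Suppose that stage $i$ has $n_i$ rounds and that $u$ has path length $p_i$ within it. If $p_i\le P_i$, the regret in the stage is at most $B(n_i,p_i)+\frac12$. If $p_i>P_i$, use $l_t(u_t)\ge l_t(a_t^*)$. The regret is then at most $B(n_i,P_i)+\frac12\le B(n_i,p_i)+\frac12$.

There are $O(\log T)$ stages, and Hölder's inequality gives $\sum_in_i^{1/3}p_i^{2/3}\le T^{1/3}\mathcal D(u)^{2/3}$. This proves the first claim. □

## 5. Lower bounds

The following bounds hold for the signed violation, with one constraint and exactly $T$ rounds. They allow randomized algorithms that know $P$ and $T$ and observe the full functions after each round.

### 5.1. Both logarithms are necessary in fixed dimension

**Theorem 3.** *Let $\mathcal A=[0,1]$ and $l_t(a)=\frac12(1-a)^2$. Let each $h_t$ be either the zero function or $a\mapsto a$. Suppose that $2\le P\le R\le T/13$, and put $J=\lfloor\log_{4e}(T/(13R))\rfloor$. If an algorithm has expected regret at most $R$ against every $u\in\mathcal U(P)$ on every such sequence, then on some such sequence*

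$$\mathbb E\sum_th_t(a_t)\ge\min\Big\{R,\ \frac{\lfloor P/2\rfloor J^2}8\Big\}.$$

**Proof.** Assume $J\ge1$, since otherwise there is nothing to prove. Replace each action by its mean, which is determined by the earlier constraints. This preserves the expected violation and does not increase the expected loss. We may therefore take the algorithm to be deterministic.

Put $q=\lfloor P/2\rfloor$ and $L_j=4^{j-1}\lceil12R/q\rceil$. The environment runs phases $j=1,\dots,J$, each made of trials.

A trial in phase $j$ starts with $Y=e^{-J}L_j/8$ and proceeds as follows.

- If $a_t>JY/L_j$, set $h_t(a)=a$ and end the trial. Call the trial *caught*.
- Otherwise set $h_t=0$ and add $a_t$ to $Y$. After $L_j$ such rounds, end the trial and call it *missed*.

A trial lasts at most $L_j$ rounds. Its *size* is the final value of $Y$. Since $(1+J/L_j)^{L_j}\le e^J$, the size lies between $e^{-J}L_j/8$ and $L_j/8$.

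The phase is *completed* when the sizes of its caught trials sum to at least $qL_j/8$. It is *aborted* if $q$ trials are missed first. After an aborted phase, or after phase $J$, set $h_t(a)=a$ in all remaining rounds.

A phase has at most $qe^J+1+q\le3qe^J$ trials. Since $qL_1\le13R$, all phases together take at most

$$3qe^J\sum_{j\le J}L_j\le13R(4e)^J\le T$$

rounds. Let $V$ be the total violation.

A caught trial has violation at least $J/L_j$ times its size. A completed phase thus contributes at least $qJ/8$ to $V$. If all phases are completed, then $V\ge qJ^2/8$.

Suppose instead that phase $j$ is aborted. Let $u_t=1$ during its $q$ missed trials and $u_t=0$ elsewhere. This sequence is feasible and has path length at most $2q\le P$.

In every phase $i$, the trial sizes sum to at most $qL_i/4$. Indeed, in a completed phase the caught trials contribute at most $(q+1)L_i/8$ and the missed trials at most $(q-1)L_i/8$. In the aborted phase, each kind contributes at most $qL_j/8$.

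The actions in rounds with $h_t=0$ sum to at most the total size, and the remaining actions sum to $V$. Hence

$$\sum_ta_t\le V+\frac q4\sum_{i\le j}L_i\le V+\frac{qL_j}3 .$$

Using $l_t(a)\ge\frac12-a$, we get

$$R\ge Reg(u)\ge\frac{qL_j}2-\sum_ta_t\ge\frac{qL_j}6-V\ge2R-V .$$

Thus $V\ge R$. □

**Remark 2.** Fix $c\in(0,1)$, and suppose that $2\le P\le T^{1-c}$ and that the regret is at most $T^{1-c}$. For large $T$, Theorem 3 with $R=T^{1-c/2}$ gives violation $\Omega(P\log^2T)$. In fixed dimension, Corollaries 2 and 3(a) attain this order. So relaxing the regret from its optimal rate to $T^{1-c}$ improves the worst-case violation by at most a constant factor depending on $c$. The hard instance has a fixed loss that is strongly convex and 1-exp-concave, and the action $0$ is always feasible.

### 5.2. Dependence on the dimension

The next bound is the familiar hypercube construction from convex-body chasing; see [15].

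**Proposition 1.** *Let $\mathcal A$ be the ball of radius $1/2$, let all losses vanish, and let $0\le P\le T-1$. For every algorithm there is an instance with $\mathcal U(P)\ne\emptyset$ and*

$$\mathbb E\sum_th_t(a_t)\ge\tfrac14\min\big\{(1+P)\sqrt d,\ \sqrt{T(1+P)}\big\}.$$

**Proof.** Use $q=\lfloor P\rfloor+1$ blocks of $k=\min\{d,\lfloor T/q\rfloor\}$ rounds, followed by zero constraints. In round $i$ of a block, draw an independent uniform sign $s_i$ and set

$$h_t(a)=\frac1{2\sqrt k}-s_ia^{(i)},$$

where $a^{(i)}$ is the $i$-th coordinate of $a$.

The point $(s_1,\dots,s_k,0,\dots,0)/(2\sqrt k)$ is feasible throughout the block. These points form a feasible sequence of path length at most $q-1\le P$. The expected violation is $q\sqrt k/2$, so some choice of signs attains at least this value. Finally use $q\ge(1+P)/2$ and $\lfloor T/q\rfloor\ge T/(2q)$. □

## 6. Conclusion

For benchmarks that are feasible in every round and obey a given path budget, regret and violation can be optimized separately. A learner satisfying Definition 1 with a polynomial guarantee keeps its regret bound up to an additive constant. Its violation is within logarithmic factors of what feasibility alone forces. For exp-concave losses in fixed dimension, this gives the optimal dynamic regret up to logarithms, together with violation $O((1+P)\log^2T)$. The latter order is exact in the range of Remark 2. A known Slater margin removes the need for a path budget and makes the signed violation bounded.

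Three questions remain open. The first is efficiency: the coupling uses a large polynomial number of nudges, the Gaussian tracker needs a $d$-dimensional integral, and the learner of Lemma 3 has exponentially many experts. The second is the exact logarithmic factor when $d$ grows faster than $\log T$. The third is whether Corollary 4 holds with first-order feedback alone.
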